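# Trust-region time stepping makes residual regularization path following polynomial for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infeasible primal-dual Newton method for the monotone linear complementarity problem. Its step covers at most 90% of the distance to the boundary, and it tests no neighbourhood, potential function or merit function. We prove that two scalar rules make this method polynomial: the time step may at most double, and the regularization parameter is raised according to the residual. From every positive starting point, the method finds an $\epsilon$-solution in $O(n\log(1/\epsilon))$ iterations, or proves that a prescribed ball contains no solution. The starting point, the size of the solution and the radius of the ball enter the bound only through their logarithms. Both rules are necessary. If either is removed, the method needs $\Omega(2^n)$ iterations from the all-ones point on explicit problems which the complete method solves in $O(n^2+n\log(1/\epsilon))$ iterations.

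**Keywords:** complementarity · path-following method · trust-region updating strategy · residual regularization · polynomial complexity

**Mathematics Subject Classification:** 90C33 · 90C51 · 65K05

## 1 Introduction

This article deals with the linear complementarity problem (LCP)
$$y=Mx+q,\qquad x^Ty=0,\qquad x\ge 0,\quad y\ge 0, \tag{1}$$
where $q\in\mathbb R^n$ and the matrix $M$ is positive semi-definite but not necessarily symmetric. Linear and convex quadratic programs are special cases [3]. Practical path-following codes start from a positive infeasible point and move a fixed fraction of the way to the boundary along a Newton direction [9].

The theory of these methods usually asks for two more things. First, the steps must preserve a neighbourhood of the central path [6,15,17] or decrease a potential function [10]. Second, polynomial bounds require a starting point that dominates an unknown solution or is almost feasible. The bound is then $O(n^2\log(1/\epsilon))$ for the long-step methods [15,17], and $O(n\log(1/\epsilon))$ in narrow neighbourhoods [12,18].

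Each requirement has been relaxed separately. From an arbitrary start, one has linear convergence with a data-dependent rate [2], or polynomial bounds after a reformulation with artificial variables [4,16]. All of these methods keep a neighbourhood. The closest neighbourhood-free result known to us is due to Kojima, Megiddo and Mizuno [5]. They gave a polynomial step rule for linear programming that depends only on distances to the boundary, for feasible iterates.

Luo, Zhang and Xiao [8], following [7], proposed two simple devices. They control the step by doubling and halving, as in a trust-region method, and they include the residual in the regularization parameter. They argue that the first device is better than a line search and that the second improves robustness. However, their convergence theorem assumes a neighbourhood condition which their algorithm does not enforce, and it gives no iteration bound.

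In this paper we show that suitable forms of these two devices remove both requirements at once.

- From every positive starting point, Algorithm 1 below terminates in $O(n\log(1/\epsilon))$ iterations, with logarithmic dependence on all other quantities (Theorem 3.1). It solves one ordinary Newton system per iteration. It also detects infeasibility in polynomially many iterations (Theorem 3.2).
- If the regularization parameter cannot grow, the worst case is exponential. This applies to the method analyzed in [8] (Theorem 4.1).
- If the trust-region radius is removed, so that the step is the usual fraction of the distance to the boundary, the worst case is again exponential (Theorem 4.2).

To our knowledge, Theorem 3.1 is the first polynomial bound for an infeasible path-following method that monitors neither centrality nor a potential. Its proof uses the logarithmic potential of Tanabe [13] and Todd and Ye [14], for the analysis only. The new ingredient is a scalar inequality that holds because of the doubling rule. It makes the errors caused by infeasibility telescope over the iterations. The lower bounds use the triangular matrix of Murty [11] and, as in [1], count the segments of a polygonal path.

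Section 2 describes the method, and Section 3 proves its complexity bound. Section 4 constructs the worst-case problems, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, $s_+=\max\{s,0\}$, $e$ is the all-ones vector, $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$.

## 2 Regularization path-following methods

### 2.1 The continuous Newton flow

For $z=(x,y)\ge0$, define the residual and the error by
$$r(z)=y-Mx-q,\qquad \phi(z)=x^Ty+\|r(z)\|.$$
We call $z$ an $\epsilon$-solution if $\phi(z)\le\epsilon$. The Newton flow with target $\nu>0$ is
$$\dot y-M\dot x=-r,\qquad Y\dot x+X\dot y=\nu e-XYe .$$
Along this flow each product $x_iy_i$ relaxes towards $\nu$. A discrete step adds second-order errors proportional to $\dot x_i\dot y_i$, and monotonicity bounds their sum by $\dot x^T\dot y\ge-r^T\dot x$. Since $r$ keeps its direction, this suggests monitoring $r^T(x-x^0)$, where $x^0$ is the initial point. The same quantity bounds the distance to the solutions from below.

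**Property 2.1.** *If $(x^*,y^*)$ solves (1), then every $z=(x,y)\ge0$ satisfies*
$$r(z)^T(x-x^0)\le x^Ty+\|r(z)\|\,\|x^*-x^0\|. \tag{2}$$

**Proof.** Since $y-y^*-r(z)=M(x-x^*)$, we have
$$r(z)^T(x-x^*)\le(x-x^*)^T(y-y^*)\le x^Ty .$$
Add $r(z)^T(x^*-x^0)$ and apply the Cauchy–Schwarz inequality. ∎

### 2.2 The residual regularization path-following method

Fix $0<\sigma\le1/5$ and put $N=2n/\sigma\ge10n$. At $z^k>0$, with $r^k=r(z^k)$, we solve
$$\Delta y^k-M\Delta x^k=-r^k,\qquad Y^k\Delta x^k+X^k\Delta y^k=\nu_ke-X^kY^ke, \tag{3}$$
where $\nu_k=\Phi_k/N$ and $\Phi_k$ is defined below. The solution is unique because $M+(X^k)^{-1}Y^k$ is positive definite. We set $z^{k+1}=z^k+\alpha_k\Delta z^k$, so that $r^{k+1}=(1-\alpha_k)r^k$.

The choice in [8] is $\Phi_k=\phi(z^k)$. We take $\Phi_0=\phi(z^0)$ and
$$\Phi_{k+1}=\max\big\{\phi(z^{k+1}),\ (1-\alpha_k)\Phi_k,\ (r^{k+1})^T(x^{k+1}-x^0)\big\}. \tag{4}$$
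By (2), the third entry can be the largest only when the iterate shows that all solutions are at distance at least one from $x^0$.

### 2.3 The time-stepping control and the initial point selection

We keep a trust-region radius $\varrho_k$ for the product $\alpha_k\nu_k$:
$$\varrho_0=20\min_i x_i^0y_i^0,\qquad \varrho_{k+1}=2\alpha_k\nu_k. \tag{5}$$
The trial step and the 90% step to the boundary are
$$\bar\alpha_k=\min\{1,\varrho_k/\nu_k\},\qquad \hat\alpha_k=\sup\{\alpha\ge0:\ z^k+\alpha\Delta z^k\ge z^k/10\}.$$
We choose
$$\alpha_k=\bar\alpha_k\ \text{ if }\bar\alpha_k\le\hat\alpha_k,\qquad \alpha_k\in[\hat\alpha_k/2,\hat\alpha_k]\ \text{ otherwise}. \tag{6}$$
This covers halving the trial step until it is acceptable. It also covers the direct choice
$$\alpha_k=\min\{1,\ \hat\alpha_k,\ 2\alpha_{k-1}\nu_{k-1}/\nu_k\}\qquad(k\ge1).$$
The number of halvings is measured by $h_k=\log_2(\bar\alpha_k/\alpha_k)\ge0$. The initial point is any $z^0>0$.

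**Algorithm 1.** *Input:* $M$, $q$, $z^0>0$, a tolerance $\epsilon>0$ and a search radius $R\in(0,\infty]$. For $k=0,1,\dots$:

1. If $\phi(z^k)\le\epsilon$, return $z^k$.
2. If $R<\infty$ and $(r^k)^T(x^k-x^0)>(x^k)^Ty^k+R\|r^k\|$, stop and report that no solution satisfies $\|x^*-x^0\|\le R$.
3. Solve (3), choose $\alpha_k$ by (6), and set $z^{k+1}=z^k+\alpha_k\Delta z^k$.
4. Update $\Phi_{k+1}$ and $\varrho_{k+1}$ by (4) and (5).

The report in step 2 is correct by Property 2.1.

## 3 Convergence analysis

In Lemmas 3.1–3.4 we fix an iteration, omit its index, and mark quantities of the next iteration by $+$. Define
$$p_i=x_iy_i,\quad a_i=\frac{\alpha\Delta x_i}{x_i},\quad b_i=\frac{\alpha\Delta y_i}{y_i},\quad v_i=\frac{\alpha\nu}{p_i},\quad E_i=\frac{\alpha\Delta x_i\Delta y_i}{\nu}=\frac{a_ib_i}{v_i}.$$
Equations (3) and (6) give $a_i+b_i=v_i-\alpha$ and $a_i,b_i\ge-0.9$. Moreover,
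$$\pi_i:=p_i^+/p_i=(1+a_i)(1+b_i)=1-\alpha+v_i(1+E_i). \tag{7}$$
Note also that $\sum_ip_i/\nu\le N$.

**Lemma 3.1.** *At every iteration and for every $i$,*
$$\pi_i\ge\frac{1.9-\alpha+v_i}{10},\qquad v_i\le20\cdot2^{-h},\qquad E_i\le\frac{v_i}4+\frac{\alpha p_i}{4\nu}. \tag{8}$$
*Consequently,*
$$\sum_i(E_i)_+\le\tfrac34N,\qquad (x^+)^Ty^+\le(1-\alpha)x^Ty+0.85\,\alpha\Phi. \tag{9}$$

**Proof.** The numbers $1+a_i$ and $1+b_i$ are at least $0.1$ and have sum $2-\alpha+v_i$. This gives the first inequality in (8).

In particular $p_i^+\ge\alpha\nu/10$, that is, $\varrho^+\le20p_i^+$. The same bound holds initially by (5). Hence $\alpha\nu\le2^{-h}\varrho\le20\cdot2^{-h}p_i$, which is the second inequality. The third follows from $4a_ib_i\le(v_i-\alpha)^2\le v_i^2+\alpha^2$.

Summing gives $\sum_i(E_i)_+\le5n+N/4\le3N/4$. By (7),
$$(x^+)^Ty^+=(1-\alpha)x^Ty+\alpha\nu\Big(n+\sum_iE_i\Big),$$
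and $n+3N/4\le0.85N$. ∎

The next lemma is the key estimate. It bounds the change of $\log p_i$ by a *linear* function of $E_i$, whose coefficient does not depend on the coordinate or on the step length.

**Lemma 3.2.** *If $\alpha<1$, then for every $i$,*
$$\log\frac{\pi_i}{1-\alpha}\ \ge\ \frac78E_i+\frac3{40}|E_i|-\frac{\alpha p_i}{4\nu}. \tag{10}$$

**Proof.** Omit the index $i$, and put $\pi'=\pi/(1-\alpha)$ and $v'=v/(1-\alpha)\ge v$. By (7), $\pi'=1+v'(1+E)$.

Suppose that $E\ge0$, and let $F=(E-\alpha p/(4\nu))_+$. By (8), $F\le v/4\le5$. Therefore $\pi'\ge1+4F(1+F)=(1+2F)^2$. Concavity of the logarithm gives
$$\log\pi'\ge\tfrac25(\log11)F\ge0.95F\ge0.95E-\frac{\alpha p}{4\nu},$$
which is (10).

Suppose that $E<0$. It suffices to prove $\log\pi'\ge0.8E$, and we may assume $\pi'<1$. Put $w=10\pi'$. By (8), $w\ge1.9+v'$, so
$$-E=1+\frac{1-\pi'}{v'}\ge1+\frac{1-w/10}{w-1.9}=0.9+\frac{0.81}{w-1.9}.$$
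The inequality $\log s\le s-1$ with $s=10/(3w)$, followed by the Cauchy–Schwarz inequality, gives
$$-\log\pi'\le\log3-1+\frac{10}{3w}\le0.1+\frac{(1.08+0.8)^2}{w}\le0.1+\frac{1.08^2}{1.9}+\frac{0.8^2}{w-1.9}.$$
The last expression is at most $0.72+0.648/(w-1.9)\le-0.8E$. ∎

The term $|E_i|$ in (10) will pay for the rejected trial steps.

**Lemma 3.3.** *If $\alpha\le1/4$ and $h>0$, then $2^h\le225\|E\|_1$.*

**Proof.** Since $h>0$, rule (6) gives $\alpha\ge\hat\alpha/2$. For some $i$, one of $a_i,b_i$ is therefore at most $-0.45$. The other is at least $0.45+v_i-\alpha\ge0.2$. By (8),
$$|E_i|\ge0.09/v_i\ge0.0045\cdot2^h. \qquad ∎$$

We now define
$$\beta_k=\frac{(r^k)^T(x^k-x^0)}{\Phi_k},\qquad \delta_k=\Big(\log\frac{\Phi_{k+1}}{\Phi_k}\Big)_+,\qquad V_k=\sum_{i=1}^n\log\frac{\Phi_k}{np_i^k}+\frac78N(1-\beta_k).$$
By (4), $\beta_k\le1$ and $\Phi_k\ge\sum_ip_i^k$. The arithmetic–geometric mean inequality then gives $V_k\ge0$.

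**Lemma 3.4.** *At every iteration,*
$$V^+-V+\frac h{3000}\le5N(\alpha+\delta). \tag{11}$$

**Proof.** Put $B=r^T(x^+-x)/\Phi$ and $\zeta=(1-\alpha)\Phi/\Phi^+\in[0,1]$. Then $\beta^+=\zeta(\beta+B)$. From (3),
$$\Delta x^T\Delta y=\Delta x^TM\Delta x-r^T\Delta x\ge-r^T\Delta x,$$
which means
$$\sum_iE_i\ge-NB. \tag{12}$$
By (9), $B\ge-3/4$. Hence $\beta^+\ge\min\{0,\beta+B\}\ge\beta-1$, and $J:=\beta^+-\beta+1$ is nonnegative. If $\alpha<1$, the bound $\beta^+\le1$ also gives
$$B=\frac{\beta^+}{\zeta}-\beta\le\beta^+-\beta+\frac1\zeta-1\le\beta^+-\beta+\frac{\exp(\delta)}{1-\alpha}-1. \tag{13}$$
By the definition of $V$,
$$V^+-V\le n\delta-\sum_i\log\pi_i-\tfrac78N(\beta^+-\beta). \tag{14}$$
Since $\pi_i\ge0.09$ and $n\le N/10$, this always yields
$$V^+-V\le N\big(0.1\delta+1.12-\tfrac78J\big). \tag{15}$$

*Case 1: $\alpha\le1/4$ and $\delta\le1$.* Insert (10), (12) and (13) into (14). The terms $\beta^+-\beta$ cancel, and we obtain
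$$V^+-V\le n\delta-n\log(1-\alpha)+\frac{\alpha N}4+\frac78N\Big(\frac{\exp(\delta)}{1-\alpha}-1\Big)-\frac3{40}\|E\|_1 .$$
Here $-\log(1-\alpha)\le\frac43\alpha$, and the bracket is at most $\frac43(2\delta+\alpha)$. Lemma 3.3 gives $\frac3{40}\|E\|_1\ge h/3000$. This proves (11).

*Case 2: $\alpha>1/4$.* Then $h<2$, and (11) follows from (15).

*Case 3: $\alpha\le1/4$ and $\delta>1$.* By (9), (12) and (13),
$$\|E\|_1=2\sum_i(E_i)_+-\sum_iE_i\le N\big(J+\tfrac43\exp(\delta)\big)\le\tfrac43N\exp(\delta+J).$$
Lemma 3.3 gives $2^h\le300N\exp(\delta+J)$, which is also true if $h=0$. Since $N\ge10$, we have $\log(300N)\le N$, so $h\le2(N+\delta+J)$. Together with (15), this proves (11). ∎

Let $\gamma_0=n\min_ip_i^0/\Phi_0\in(0,1]$.

**Lemma 3.5.** *There is an absolute constant $C_0$ such that, after $K$ iterations,*
$$K+\sum_{k<K}h_k\le C_0N\Big(1+\log\frac1{\gamma_0}+\sum_{k<K}(\alpha_k+\delta_k)\Big). \tag{16}$$

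**Proof.** We have $V_0\le n\log(1/\gamma_0)+N$ and $V_K\ge0$. Summing (11) therefore bounds $\sum_kh_k$ as claimed.

By (5), $\bar\alpha_{k+1}\ge\exp(-\delta_k)\min\{1,2\alpha_k\}$. For $0<\alpha\le1$ we have $\log_2\min\{1,2\alpha\}\ge\log_2\alpha+1-2\alpha$. Hence
$$\log_2\bar\alpha_{k+1}\ge\log_2\bar\alpha_k+1-h_k-2\alpha_k-2\delta_k .$$
Since $\bar\alpha_K\le1$ and $\bar\alpha_0\ge\gamma_0$, summation gives
$$K\le\log_2(1/\gamma_0)+\sum_{k<K}(h_k+2\alpha_k+2\delta_k). \qquad ∎$$

We can now prove the main result.

**Theorem 3.1.** *Let $M$ be positive semi-definite, $z^0>0$ and $0<\epsilon<\phi(z^0)$. Let $d^*$ be the infimum of $\|x^*-x^0\|$ over the solutions of (1), with $d^*=\infty$ if there is none. Assume that $\omega=\max\{1,\min\{R,d^*\}\}$ is finite. Then Algorithm 1 stops after at most*
$$Cn\Big(1+\log\frac{\omega\,\phi(z^0)}{\gamma_0\,\epsilon}\Big) \tag{17}$$
*iterations, where $C$ depends only on $\sigma$. The total number of halvings before the last iteration satisfies the same bound. If $d^*\le R$, the output is an $\epsilon$-solution.*

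**Proof.** Suppose that neither stopping test holds at $z^0,\dots,z^K$. Define
$$\psi_k=(x^k)^Ty^k+\omega\|r^k\|,\qquad \chi_k=\max\{\Phi_k,\psi_k\},\qquad T=\sum_{k<K}\alpha_k .$$
By step 2 and Property 2.1, $(r^k)^T(x^k-x^0)\le\psi_k$ for $k\le K$. Also $\phi(z^k)\le\psi_k$. For $k<K$, equations (4) and (9) therefore give
$$\Phi_{k+1}\le\max\{\psi_{k+1},(1-\alpha_k)\Phi_k\},\qquad \psi_{k+1}\le(1-\alpha_k)\psi_k+0.85\,\alpha_k\Phi_k .$$
It follows that $\chi_{k+1}\le(1-0.15\alpha_k)\chi_k$. Since $\chi_0\le\omega\Phi_0$ and $\chi_K>\epsilon$, we obtain
$$T\le7\log(\omega\Phi_0/\epsilon),\qquad \Phi_K\le\omega\Phi_0. \tag{18}$$

It remains to bound the increases of $\Phi_k$, which we do through its decreases. If $\alpha_k\le1/2$, then (4) gives $\log(\Phi_k/\Phi_{k+1})\le2\alpha_k$. If $\alpha_k>1/2$, then (8) gives $\Phi_{k+1}\ge n\alpha_k\nu_k/10\ge\sigma\Phi_k/40$. In both cases $\log(\Phi_k/\Phi_{k+1})\le2\alpha_k\log(40/\sigma)$. Thus
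$$\sum_{k<K}\delta_k=\log\frac{\Phi_K}{\Phi_0}+\sum_{k<K}\Big(\log\frac{\Phi_k}{\Phi_{k+1}}\Big)_+\le\log\omega+2T\log\frac{40}\sigma .$$
Substituting this and (18) into (16) proves (17). If $d^*\le R$, Property 2.1 shows that step 2 never stops the algorithm. ∎

For a solvable problem one may take $R=\infty$, so no estimate of the solution is needed. For an unsolvable problem, the iterates yield an approximate Farkas certificate.

**Theorem 3.2.** *Let $M$ be positive semi-definite.*

(i) *Suppose that (1) has no solution. Then $r_*=\inf_{z\ge0}\|r(z)\|$ is positive. If $\epsilon<r_*$ and $\|x^0\|<R<\infty$, Algorithm 1 stops in step 2 within (17) iterations. At its final iterate, $\lambda=-q^Tx$ exceeds $(R-\|x^0\|)r_*$, and $w=x/\lambda$ satisfies*
$$w\ge0,\qquad q^Tw=-1,\qquad \|(M^Tw)_+\|\le2\sqrt{\|M\|/\lambda}+(\|q\|+\|r^0\|)/\lambda .$$

(ii) *For integer data of total bit length $L$, Algorithm 1 started at $(e,e)$ decides whether (1) is solvable in $O(nL)$ iterations.*

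**Proof.** (i) A positive semi-definite LCP is solvable whenever some $x\ge0$ has $Mx+q\ge0$ [3, Theorem 3.1.2]. Hence there is no such $x$. Farkas' lemma gives $\bar w\ge0$ with $M^T\bar w\le0$ and $q^T\bar w=-1$. Then $\bar w^Tr(z)\ge1$ for all $z\ge0$, so $r_*\ge1/\|\bar w\|$.

Step 1 therefore never applies. When step 2 applies,
$$x^TMx+q^Tx=x^Ty-r^Tx<-(R-\|x^0\|)r_* .$$
This proves the bound on $\lambda$, and also $w^TMw\le1/\lambda$. Consequently $\|(M+M^T)w\|^2\le4\|M\|/\lambda$. Finally,
$$M^Tw=(M+M^T)w-Mw\le(M+M^T)w+(q+r)/\lambda .$$

(ii) By Cramer's rule there is an absolute constant $c$ such that either $d^*\le2^{cL}$, or there is no solution and $\bar w$ can be chosen with $\|\bar w\|<2^{cL}$. Take $R=2^{cL}$ and $\epsilon=2^{-cL}$. The algorithm stops in step 1 in the first case and in step 2 in the second. The logarithm in (17) is $O(L)$. ∎

**Remark 3.1.** When $\Phi_k=\phi(z^k)$, inequality (9) shows that the ratio of actual to predicted reduction used in [8] is at least $0.15$. Their acceptance test is thus passed automatically. Their initial point also has $r^0\ge0$, and their test problems have a solution $x^*\le x^0$. In this situation the proof of Property 2.1 gives $(r^k)^T(x^k-x^0)\le(x^k)^Ty^k$, so the third entry of (4) is never active.

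## 4 Worst-case test problems

We now show that neither the growth of $\Phi_k$ nor the radius can be removed. In this section $R=\infty$, and $\sigma$ is a fixed rational number.

We first record a scaling rule. Suppose that $x_i^0y_i^0=\xi^2$ for all $i$. The substitution $x=X^0\tilde x$, $y=Y^0\tilde y$ gives an LCP with the positive semi-definite matrix $\xi^{-2}X^0MX^0$ and the starting point $(e,e)$. Running the method on this scaled problem is equivalent to running it in the original variables with
$$\phi(z)=x^Ty+\|X^0r(z)\|. \tag{19}$$
Indeed, $\phi$, $\Phi_k$, $\nu_k$ and $\varrho_k$ all differ by the common factor $\xi^2$. We work in the original variables and use (19).

Let $m\ge2$, $\ell=2^{-m-2}$, $\eta=\ell/(2m)$ and $0<\xi\le\eta$. Put $y_j^0=1+2^{1-j}$ and $x_j^0=\xi^2/y_j^0$. Both test problems contain the following equations, with a scalar input $u$:
$$y_j=y_j^0+(x_j-x_j^0)+2\sum_{i<j}(x_i-x_i^0)+u-2,\qquad 1\le j\le m. \tag{20}$$
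Their matrix is that of Murty [11], and its quadratic form is $(\sum_jx_j)^2$. Write $d_j=y_j-x_j$ and $s_j=y_j+x_j$, and define
$$f_1(u)=u,\qquad f_{j+1}(u)=|f_j(u)|-2^{-j}.$$

**Lemma 4.1.** *Consider a polygonal path of points $(x,y,u)$ that satisfy (20), $x,y\ge0$ and $x_jy_j\le\eta^2$ for all $j$. Then $|d_j-f_j(u)|\le\ell$ along the path. If $u$ goes from $2$ to a value at most $-1$, the path has at least $2^{m-1}$ segments.*

**Proof.** From (20),
$$d_1=u-x_1^0,\qquad d_{j+1}=s_j-2^{-j}-x_j^0-x_{j+1}^0. \tag{21}$$
Also $0\le s_j-|d_j|=2\min\{x_j,y_j\}\le2\eta$ and $x_j^0\le\eta$. Induction gives $|d_j-f_j(u)|\le2j\eta\le\ell$.

On $[-1,1]$, the function $f_m$ takes the values $\pm2^{1-m}=\pm8\ell$ alternately at $2^{m-1}+1$ equally spaced points. Thus $d_m$ changes sign at least $2^{m-1}$ times along the path. Since it is affine on each segment, the claim follows. ∎

**Theorem 4.1.** *For every $n\ge2$ there is a positive semi-definite LCP, with rational entries of $O(n)$ bits, that has the following properties for $z^0=(e,e)$ and $0<\epsilon<1$.*

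(i) *Algorithm 1 finds an $\epsilon$-solution in $O(n^2+n\log(1/\epsilon))$ iterations.*

(ii) *Consider any method that takes steps along (3) with $0\le\alpha_k\le1$ and $0\le\nu_k\le\phi(z^0)$, and keeps $z^k>0$ and $\phi(z^k)\le\phi(z^0)$. It needs at least $2^{n-1}$ iterations to reduce the residual by a factor of four.*

Part (ii) includes the method of [8] in the form analyzed there, without the shift of $M$. By (9), it also includes Algorithm 1 with the third entry of (4) deleted.

**Proof.** Take $m=n$ and $\xi=\eta/(3m)$, and let the LCP be (20) with $u=-2$. Its matrix is triangular with unit diagonal, so it has a solution. By Lemma 4.1, this solution has $x_j^*\le3$. After scaling, $d^*\le2^{O(n)}$, $\phi(z^0)\le5n$ and $\gamma_0\ge1/5$. Theorem 3.1 gives (i).

We have $r^0=4e$. A point with residual $\theta r^0$ therefore satisfies (20) with $u=4\theta-2$. By (19), $\phi(z^0)\le5m\xi^2\le\eta^2$. Along a step, the $j$-th product equals
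$$(1-\alpha)p_j+\alpha\nu_k+\alpha^2\Delta x_j\Delta y_j,\qquad 0\le\alpha\le\alpha_k. \tag{22}$$
This function is either convex or bounded by $\max\{p_j,\nu_k\}$. In both cases it is at most $\phi(z^0)$. Lemma 4.1 gives (ii). ∎

The next theorem compares two methods that differ only in the trial step. Without the radius, a single long step starts a motion that forces all later iterates through the oscillations of (20).

**Theorem 4.2.** *For every $n\ge5$ there is a positive semi-definite LCP, with rational entries of $O(n)$ bits, that has the following properties for $z^0=(e,e)$ and $0<\epsilon<1$.*

(i) *Algorithm 1 finds an $\epsilon$-solution in $O(n^2+n\log(1/\epsilon))$ iterations.*

(ii) *If Algorithm 1 is run with $\bar\alpha_k=1$ for all $k$, then $\|r^k\|\ge0.99\|r^0\|>1$ for all $k<2^{n-4}$. This remains true if (4) is replaced by $\Phi_k=\phi(z^k)$.*

**Proof.** *Construction.* Let $m=n-3$ and $\tau=2^{-cm}$, where $c$ is a sufficiently large absolute integer. All estimates below that require $\tau$ to be small hold for this choice. Set
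$$\bar\nu=10^6,\qquad S=\bar\nu/\tau,\qquad \xi=\tau/100,\qquad G=N\bar\nu,\qquad \Lambda=1+G/\xi^2 .$$
Add three pairs of variables, indexed by $A,B,C$, to (20):
$$y_A=x_A+S,\qquad y_B=x_B,\qquad y_C=\Lambda x_C,\qquad u=2+x_A-x_B .$$
The quadratic form of the resulting matrix is
$$\Big(\sum_jx_j\Big)^2+\Big(\sum_jx_j\Big)(x_A-x_B)+x_A^2+x_B^2+\Lambda x_C^2\ \ge0 .$$
All six new variables start at $\xi$. The only nonzero initial residuals are $r_A^0=-S$ and $r_C^0=-G/\xi$. Since $q\ge0$, the point $x^*=0$ is a solution. After scaling, $d^*\le\sqrt n$, $1<0.99\|r^0\|$, $\phi(z^0)\le2^{O(n)}$ and $\gamma_0=n/\phi(z^0)$. Theorem 3.1 gives (i).

For (ii), write $r^k=\theta_kr^0$ and $T_k=\sum_{i<k}\alpha_i$, so that $1-\theta_k\le T_k$. Both $\|X^0r^k\|$ and $(r^k)^T(x^k-x^0)$ are at most $G+S\xi$, and $\|X^0r^k\|\ge\theta_kG$. Suppose that $\theta_k\ge0.99$ and that all products up to iteration $k$ are at most $0.4\bar\nu$. Then both definitions of $\Phi_k$ give $0.99G\le\Phi_k\le2G$. Hence
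$$\nu_k\le2\bar\nu,\qquad \nu_k-p_i^k\ge\bar\nu/2\quad\text{for every coordinate }i. \tag{23}$$
By (3) and (21), the direction satisfies
$$\Delta x_A=\frac{\nu-p_A-\theta Sx_A}{x_A+y_A},\qquad \Delta x_B=\frac{\nu-p_B}{2x_B},\qquad \Delta x_C=\frac{\nu-p_C-\theta Gx_C/\xi}{y_C+\Lambda x_C}, \tag{24}$$
$$\Delta x_j=\frac{\nu-p_j-x_j\Delta d_j}{s_j},\qquad \Delta y_j=\frac{\nu-p_j+y_j\Delta d_j}{s_j}, \tag{25}$$
$$\Delta d_1=\Delta u,\qquad \Delta d_{j+1}=\Delta d_j+2\Delta x_j=\frac{d_j}{s_j}\Delta d_j+\frac{2(\nu-p_j)}{s_j}. \tag{26}$$

*The first step.* Here $\bar\nu\le\nu_0\le2\bar\nu$. From (24),
$$49S\le\Delta x_B\le100S,\qquad \Delta x_A=\Delta x_B-S/2,\qquad -\xi\le\Delta x_C<0 .$$
The directions of $y_A$, $y_B$ and $y_C$ are positive. Since $x_j^0\le\xi^2$ and $1\le s_j^0\le3$, induction in (25)–(26) gives
$$\bar\nu/4\le\Delta x_j\le3\bar\nu,\qquad -S/2\le\Delta d_j\le\Delta y_j\le-0.49S .$$
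The step is therefore limited by some $y_j^0\in(1,2]$, and (6) gives $0.9\le\alpha_0S\le4$. Consequently
$$44\le x_B^1\le401,\qquad x_A^1\le401,\qquad u^1=2-\alpha_0S/2\ge0,\qquad x_j^1\ge\tau/5,\qquad y_j^1\ge0.1 .$$

*The invariants.* Let $K$ be the first index with $u^K\le-1$, or $K=\infty$ if there is none. If $K<\infty$, shorten the last step so that $u^K=-1$. For $k\ge1$ we use only the bounds $\alpha_k\le1$ and $z^{k+1}\ge z^k/10$, which survive this shortening. We claim that, for $1\le k\le K$:

- (a) $T_k\le3(2-u^k)/S\le9/S$.
- (b) $44\le x_B^k\le401+\bar\nu T_k$, $\ x_A^k\le401$, and $p_C^k\le\xi^2+2\bar\nu T_k$.
- (c) For $j\le m$, the bound $p_j\le\xi^2+2\bar\nu T_k+6\tau^{1/6}S^2T_k^2$ holds on the entire path up to $z^k$.
- (d) For $j\le m$, $\ \min\{x_j^k,y_j^k\}\ge\tau/40$.
- (e) For $j\le m$, $\ s_j^k\ge\tau^{5/6}$.

By (a), the bound in (c) is at most $\xi^2+18\tau+486\tau^{1/6}\le\eta^2$. The claims hold for $k=1$ by the estimates above and (22). Assume that they hold up to some $k<K$.

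*Proof of (a) and (b).* We have $\theta_k\ge0.99$, $\ 0\le y_A-x_A=(1-\theta_k)S\le9$, and $x_A=x_B+u-2\ge41$. All products are at most $0.4\bar\nu$, so (23) applies. Equation (24) gives $0\le\Delta x_B\le\bar\nu$, $\ \Delta x_A<0$ and
$$-S\le\Delta u\le-S/3. \tag{27}$$
The residual equation for $C$ gives $x_C\ge\theta_k(1-1/\Lambda)\xi\ge0.9\xi$. Since $\nu_k\le G/5$, it follows that $\Delta x_C<0$, and then $\Delta y_C>0$ by (3). These facts and (22) prove (a) and (b) for $k+1$.

*Proof of (c) and (d).* By (e) and (23), $(\nu-p_j)/s_j\le2\tau^{1/6}S$. Then (26) and (27) give $|\Delta d_j|\le S(1+4m\tau^{1/6})\le2S$. From (25),
$$\Delta x_j\Delta y_j\le\frac{\nu-p_j}{s_j}\Big(\frac{\nu-p_j}{s_j}+|\Delta d_j|\Big)\le6\tau^{1/6}S^2 .$$
With (22), this proves (c). By (25), a variable $x_j$ or $y_j$ can decrease only when it exceeds $(\bar\nu/2)/(2S)=\tau/4$. It then remains at least $\tau/40$, which proves (d).

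*Proof of (e).* We may assume $s_j^{k+1}<\ell/10$. Since $s_j^1\ge0.1$, there is a last index $i\in[1,k]$ with $s_j^i\ge\ell/10$. We have $s_j^i\le10s_j^{i+1}<\ell$. Along the path from $z^i$ to $z^{k+1}$, therefore, $|d_j|<\ell$. By (c) and Lemma 4.1, $|f_j(u)|<2\ell$ there.

For $l<j$, the value $f_j$ is a 1-Lipschitz function of $f_l$, and its modulus is $2^{1-j}\ge8\ell$ when $f_l=0$. Hence $|f_l(u)|\ge6\ell$ and $|d_l|\ge5\ell$ on this part of the path. In particular, $d_l$ has constant sign there, and $|d_l|/s_l\ge1/2$. Unrolling (26) at any of the iterations $i,\dots,k$ gives
$$\Big|\Delta d_j-\Delta u\prod_{l<j}\frac{d_l}{s_l}\Big|\le\frac{m\tau S}{\ell}<2^{-m}\,\frac S3 .$$
By (27), $\Delta d_j$ has the same sign in all these iterations.

Suppose that this sign is negative. The other case follows by exchanging $x_j$ and $y_j$. In each of these steps, put $w=\alpha|\Delta d_j|/s_j$. By (25),
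$$x_j^+\ge(1+w)x_j,\qquad y_j^+\ge\max\{1-w,\,0.1\}\,y_j .$$
We have $(1+w)^4\max\{1-w,0.1\}\ge1$ for all $w\ge0$. This is immediate for $w\ge0.9$, and follows on $[0,0.9]$ from concavity of its logarithm. Thus $x_j^4y_j$ does not decrease from $z^i$ to $z^{k+1}$. Using (d) at $z^i$, we obtain
$$(s_j^{k+1})^5\ge(x_j^i)^4y_j^i\ge(\tau/40)^4\,\ell/20\ge\tau^{25/6}.$$
This proves (e) and completes the induction.

By (a), $\theta_k\ge0.99$ for every $k<K$. By (c) and Lemma 4.1, $K\ge2^{m-1}=2^{n-4}$. ∎

## 5 Conclusions

Polynomial complexity of the infeasible primal-dual Newton method does not require a neighbourhood, a line search on a potential, an artificial variable or a large starting point. A doubling rule for the time step and a residual rule for the regularization parameter give $O(n\log(1/\epsilon))$ iterations on every monotone LCP, including the detection of infeasibility. Removing either the radius or the growth of the parameter makes the worst case exponential.

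The results have three limitations. The constants were not optimized, and no numerical performance is claimed. The proof uses the fraction $0.9$ and does not cover fractions arbitrarily close to one. Finally, Theorem 4.2 concerns the fraction-to-the-boundary rule without a merit test. We do not know whether a line search with such a test, combined with (4), can replace the radius.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 140–178 (2018)
2. S.C. Billups, M.C. Ferris: Convergence of an infeasible interior-point algorithm from arbitrary positive starting points. SIAM J. Optim. 6, 316–325 (1996)
3. R.W. Cottle, J.-S. Pang, R.E. Stone: The Linear Complementarity Problem. SIAM, Philadelphia (2009)
4. M. Karimi, L. Tunçel: Primal-dual interior-point methods for domain-driven formulations. arXiv:1804.06925
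5. M. Kojima, N. Megiddo, S. Mizuno: Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. Math. Program. 59, 1–21 (1993)
6. M. Kojima, N. Megiddo, S. Mizuno: A primal-dual infeasible-interior-point algorithm for linear programming. Math. Program. 61, 263–280 (1993)
7. X.-L. Luo, Y.-Y. Yao: Primal-dual path-following methods and the trust-region updating strategy for linear programming with noisy data. arXiv:2006.07568
8. X.-L. Luo, S. Zhang, H. Xiao: Residual regularization path-following methods for linear complementarity problems. arXiv:2205.10727
9. I.J. Lustig, R.E. Marsten, D.F. Shanno: Computational experience with a primal-dual interior point method for linear programming. Linear Algebra Appl. 152, 191–222 (1991)
10. S. Mizuno, M. Kojima, M.J. Todd: Infeasible-interior-point primal-dual potential-reduction algorithms for linear programming. SIAM J. Optim. 5, 52–67 (1995)
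11. K.G. Murty: Computational complexity of complementary pivot methods. Math. Program. Study 7, 61–73 (1978)
12. F.A. Potra: An $O(nL)$ infeasible-interior-point algorithm for LCP with quadratic convergence. Ann. Oper. Res. 62, 81–102 (1996)
13. K. Tanabe: Centered Newton method for mathematical programming. In: System Modelling and Optimization, pp. 197–206. Springer, Berlin (1988)
14. M.J. Todd, Y. Ye: A centered projective algorithm for linear programming. Math. Oper. Res. 15, 508–529 (1990)
15. S.J. Wright: An infeasible-interior-point algorithm for linear complementarity problems. Math. Program. 67, 29–51 (1994)
16. Y. Ye: On homogeneous and self-dual algorithms for LCP. Math. Program. 76, 211–221 (1997)
17. Y. Zhang: On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. SIAM J. Optim. 4, 208–227 (1994)
18. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
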